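# A LATTICE METHOD FOR THE SPARSEST SOLUTIONS TO RANDOMLY PERTURBED INTEGER SYSTEMS OF LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Kočvara reduced the search for a sparsest solution of $Ax=b$ to the search for an optimal weight in the dual space of weighted $\ell_1$-minimization. We show that lattice basis reduction computes such a weight in polynomial time, with high probability, in three settings where the unknown has real entries. First, if the nonzero entries are independently perturbed, for instance by Gaussian noise, then a sparsest solution is found for every integer matrix and every support. Second, if $k$ rows of a $2k\times n$ integer matrix are in general position and the other $k$ are randomly perturbed, then all $k$-sparse vectors are recovered. Third, if all entries of an integer matrix receive suitable exponentially small random perturbations, then $k+1$ equations recover any fixed $k$-sparse vector whose columns in the integer matrix are independent. Thus a matrix with suitably chosen i.i.d. entries attains the information-theoretic limit for every fixed signal. All three results require $b$ to polynomially many binary digits, so they tolerate only exponentially small noise. They do not cover unrounded Gaussian matrices.

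## 1. Introduction.

The recovery of a sparse vector from few linear measurements leads to the $\ell_0$-minimization problem

$$\min\{\|x\|_0:\ Ax=b\},\tag{1.1}$$

where $A$ is an $m\times n$ matrix. This problem is NP-hard [18] and hard to approximate [1]. If computing time is ignored, $k+1$ generic equations determine any fixed $k$-sparse vector, and $2k$ determine all of them at once [9, Chapter 2]. For matrices in general position neither count can be lowered.

The known efficient methods need more equations or a special matrix. Standard $\ell_1$-minimization succeeds under conditions such as the restricted isometry property [3]. For Gaussian matrices it stops at the Donoho–Tanner threshold [7], which reweighting [4] provably improves for some signal distributions [13]. Message passing with i.i.d. matrices also stops short of the information-theoretic limit, even when the distribution of the signal is known [14]. The remaining region is often called the hard phase. Among designed matrices, Prony's method uses $2k$ consecutive Fourier samples [9], and spatial coupling asymptotically attains the optimal sampling ratio for i.i.d. signals with a known distribution [14, 6]. For arbitrary matrices, Chandrasekaran, Meka, and Stavropoulos [5] obtain small prediction error from noisy data when the support is random, with a number of samples polynomial in $k$.

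Zhao and Kočvara [24] approached (1.1) through the weighted problem

$$\min\Big\{\sum_j w_j|x_j|:\ Ax=b\Big\}.\tag{1.2}$$

A weight $w\ge0$ is *optimal* if every solution of (1.2) solves (1.1). They proved that an optimal weight always exists and is obtained by making the slack variable of the dual of (1.2) as dense as possible. They sought this weight by a convex relaxation, assuming neither restricted isometry nor uniqueness of the sparsest solution. Their convergence theorem is conditional: it needs an assumption on the set of admissible weights and, in general, an inequality on the iterates. This leaves the question of when an optimal weight can actually be computed for a general matrix.

In this paper we compute it by searching among *integer* dual vectors. The analysis is of the smoothed type [21], in that one part of an otherwise arbitrary instance is randomly perturbed. Each of the following results holds with high probability and in polynomial time.

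* *Random coefficients* (Theorem 4.1). Let $A$ be any integer matrix and let $b=Ax^*$. The support of $x^*$ is arbitrary, and its nonzero entries are independent with bounded densities. Then we find an optimal weight and the support of a sparsest solution. Nothing is assumed about the spark or conditioning of $A$, or about uniqueness.
* *Perturbed rows* (Theorem 4.3). Take $k$ integer rows in general position. One further randomly perturbed row suffices for any fixed real $k$-sparse vector, and $k$ such rows suffice for all of them. A version of this result holds for vectors that are sparse in an integer dictionary unknown to the algorithm.
* *Perturbed matrix* (Theorem 4.5). Let every entry of an integer matrix $\bar A$ receive an independent, exponentially small perturbation, uniform on a fine grid. Then $k+1$ equations suffice for any fixed real $k$-sparse vector whose columns in $\bar A$ are independent.

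It follows that the noiseless problem has no hard phase for random $\pm1$ matrices and signals with continuous random amplitudes. For a suitable i.i.d. matrix it has none for any fixed signal. To the best of our knowledge, neither statement was known.

The use of lattice reduction [16] on random equations goes back to Lagarias and Odlyzko [15] and Frieze [10], whose union bound we follow. Zadik and Gamarnik [23] and Gamarnik, Kızıldağ, and Zadik [11] recover a vector from a single random equation. Its entries must be rationals of bounded size, or belong to a known set built from rationally independent numbers. Lattice methods also solve noiseless phase retrieval, with more equations than unknowns [2, 20]. These results do not treat an unknown support that carries arbitrary real values.

Our first algorithm combines two known ideas. These are the orthogonal lattice attack of Nguyen and Stern [19], and the subspace test used when many vectors share a support [17, 8]. The other two algorithms build on the formulation in [11]. Their new step is to let the measurements themselves serve as the known numbers, with no independence assumption. When all rows are perturbed, this is combined with a first-order expansion and exact elimination.

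The price of these results is precision. The right-hand side must be known to polynomially many digits, and the matrix must have the stated arithmetic form. The results therefore concern the complexity of (1.1), and they do not replace noise-tolerant methods such as [5].

Section 2 relates optimal weights to integer dual vectors. The algorithms are stated in section 3 and analyzed in section 4. Section 5 gives consequences for standard matrices and a hardness result.

*Notation.* We assume $2\le m\le n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. A tuple of vectors and matrices is measured by the Euclidean norm of all its entries. We write $a_j$ for the $j$th column of $A$, $A_J$ for the columns in $J$, and $A_{R,J}$ for the submatrix with rows $R$ and columns $J$. The entries of the given integer matrices are at most $2^L$ in absolute value, where $L\ge0$ is an integer. Rational matrices are covered by clearing denominators. Logarithms are to base 2, and $\delta\in(0,1)$ is a failure probability. The algorithms receive a rational approximation $\tilde b$ of $b$, and running time is counted in bit operations.

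## 2. Sparsity and integer dual vectors.

In this section $A$ is an integer matrix and $V$ is the span of at most $k$ of its columns. Put

$$T_k=\big((k+1)2^L\big)^k,\qquad T_k'=2^{k+1}T_k .$$

A set $R$ of row indices is *free* for $V$ if no nonzero vector supported on $R$ is orthogonal to $V$. Every maximal free set has $\dim V$ elements.

**Lemma 2.1.** *If $R$ is free for $V$ and $R\cup\{t\}$ is not, then there is an integer vector $y\perp V$, supported on $R\cup\{t\}$, with $y_t\neq0$ and $\|y\|\le T_k$. Hence $V^\perp$ is spanned by integer vectors with $\|y\|_0\le k+1$ and $\|y\|\le T_k$.*

*Proof.* Since $R$ is free, there is a set $J$ of $|R|$ columns lying in $V$ such that $A_{R,J}$ is nonsingular. The left null space of $A_{R\cup\{t\},J}$ is a line. It is spanned by the vector $y$ of signed maximal minors, and $y_t\ne0$. (If $R$ is empty, take the $t$th unit vector.) This line contains a nonzero vector orthogonal to $V$, so $y\perp V$. Hadamard's inequality gives $\|y\|\le\sqrt{k+1}\,(\sqrt k\,2^L)^k\le T_k$. For the last claim, take a maximal free set $R$ and let $t$ run over the other rows. □

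Every vector in $V^\perp$ annihilates every $b\in V$. The next definition asks that no other short sparse integer vector come close to annihilating $b$.

**Definition 2.2.** Let $\varepsilon>0$. A vector $b\in V$ is *$\varepsilon$-generic in $V$* if $|y^\top b|>2T_k'\varepsilon$ for every integer vector $y\notin V^\perp$ with $\|y\|_0\le k+1$ and $\|y\|\le T_k'$.

For such a right-hand side, an optimal weight can be read off from $V^\perp$.

**Theorem 2.3.** *Let $b$ be $\varepsilon$-generic in $V$, let $Y$ be a finite spanning set of $V^\perp$, and put*

$$w_j=\sum_{y\in Y}|a_j^\top y|,\qquad j=1,\dots,n.\tag{2.1}$$

*Among the indices with $w_j=0$, choose a maximal set $I$ of linearly independent columns, and replace the remaining zero weights by 1. Then the following hold.*

*(i) The supports of the sparsest solutions of $Ax=b$ are exactly the sets of columns that form a basis of $V$.*

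*(ii) Problem (1.2) has a unique solution. It is a sparsest solution, and its support is $I$.*

*Proof.* Let $x$ be a solution with at most $k$ nonzero entries, and let $F$ be the span of the columns in its support. By Lemma 2.1, $F^\perp$ is spanned by integer vectors with $\|y\|_0\le k+1$ and $\|y\|\le T_k$. Each of them annihilates $b$, so by genericity each is orthogonal to $V$. Thus $V\subseteq F$ and $\|x\|_0\ge\dim V$. Equality forces the support of $x$ to be a basis of $V$. Conversely, every set of columns that forms a basis of $V$ carries a solution. This proves (i).

The weight (2.1) vanishes exactly on the columns that lie in $V$, so $I$ is a basis of $V$. After the replacement, the optimal value of (1.2) is zero. It is attained only by the solution supported on $I$. □

For this weight the zero vector is optimal in the dual of (1.2). Its slack is $w$, which has $n-\dim V$ nonzero entries. This is the maximal density described in [24, Theorem 2.7 and Corollary 2.8].

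To find integer vectors that nearly annihilate given data, we use the following form of the Lenstra–Lenstra–Lovász algorithm.

**Lemma 2.4.** *Given a rational matrix $C$ with $N$ columns and a rational $T>0$, one can compute in polynomial time a set $\mathcal L(C,T)$ of nonzero integer vectors with the following properties.*

*(i) Every $z\in\mathcal L(C,T)$ satisfies $\|z\|\le2^NT$ and $\|Cz\|\le2^NT$.*

*(ii) Every $z\in\mathbb Z^N$ with $\|z\|\le T$ and $\|Cz\|\le T$ lies in the linear span of $\mathcal L(C,T)$.*

*Proof.* Apply the algorithm of [16] to the lattice $\{(z,Cz):z\in\mathbb Z^N\}$. It returns a basis $v_1,\dots,v_N$ whose Gram–Schmidt vectors satisfy $\|v_j\|^2\le2^{i-1}\|v_i^*\|^2$ for $j\le i$ [16, (1.7)]. Keep the $z$-parts of the basis vectors of norm at most $2^NT$. Then (i) holds.

Let $z\neq0$ be as in (ii), and let $v_i$ be the last basis vector that occurs in the expansion of $(z,Cz)$. Its coefficient is a nonzero integer, so $\|v_i^*\|\le\sqrt2\,T$. Hence $\|v_j\|\le2^{N/2}T$ for all $j\le i$, and all these vectors were kept. □

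## 3. A lattice method.

The first algorithm is intended for an integer matrix and a generic right-hand side. It scans the rows and maintains a free set, so that every lattice has dimension at most $k+1$.

**Algorithm 3.1.** Given $A$, $k$, $\varepsilon$, and $\tilde b$, set $R=\emptyset$ and $Y=\emptyset$.

*Step 1.* For $t=1,\dots,m$, compute $\mathcal L(\varepsilon^{-1}\tilde b_{R\cup\{t\}}^\top,\,T_k)$. If it is empty, add $t$ to $R$. Otherwise add one of its vectors, extended by zeros, to $Y$.

*Step 2.* Return the weight $w$ and the set $I$ constructed from $Y$ in Theorem 2.3.

The other two algorithms require no randomness in the signal. For the rest of the paper put

$$M=n2^{L+1},\qquad \Lambda=M^m .$$

Then $M\ge4$, $n\le M/2$, and $\Lambda\ge M^2$. Any matrix with at most $n$ rows and columns and with entries bounded by $2^L+1$ has norm at most $M$.

Let $\mathcal U_B$ be the uniform distribution on the multiples of $2^{-B}$ in $[-1,1]$. If $g\sim\mathcal U_B$, then

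$$\Pr(|g-\xi|\le\theta)\le2\theta\qquad\text{for all }\xi\in\mathbb R,\ \theta\ge2^{-B}.\tag{3.1}$$

Suppose that $A$ consists of an integer block $A_1$ with $p$ rows and a perturbed block $A_2$ with $r$ rows, and split $b=Ax^*$ accordingly. If the columns of $A_1$ in the support are independent, Cramer's rule gives $qx^*=Zb_1$ for an integer $q\ne0$ and an integer matrix $Z$. The sizes of $q$ and $Z$ do not depend on the values of $x^*$. The remaining equations then give $qb_2-A_2Zb_1=0$, which is linear in the integer unknowns.

**Algorithm 3.2.** Given $A_1,A_2,\tilde b$, and an error bound $\eta>0$, perform the following steps.

*Step 1.* Compute $\mathcal L(C,4M\Lambda^2)$, where $C$ is the linear map

$$C(q,Z)=\eta^{-1}\big(q\tilde b_2-A_2Z\tilde b_1\big),\qquad q\in\mathbb Z,\ Z\in\mathbb Z^{n\times p}.$$

*Step 2.* Choose an element with $q\ne0$ and return $\hat x=Z\tilde b_1/q$.

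Suppose next that all entries are perturbed, so that $A=\bar A+\sigma G$. Cramer's rule for $\bar A$ is then only approximate. However, an integer dual vector of $\bar A$ cancels the leading term of $b$. What remains is a random equation of size $\sigma$, in which the approximation causes an error of order $\sigma^2$. This reveals one index of the support, whose column is then eliminated exactly.

**Algorithm 3.3.** Given $A,k,\sigma$, and $\tilde b$, let $\bar A$ be the nearest integer matrix to $A$, and set $U=\emptyset$.

*Step 1.* If $|U|=k$, return $U$ and the weight that is 0 on $U$ and 1 elsewhere. Otherwise choose, by a fixed rule depending only on $\bar A$ and $U$, a set $R$ of $|U|$ rows with $\bar A_{R,U}$ nonsingular. Compute

$$H=A_{R^c,U}A_{R,U}^{-1},\qquad D=A_{R^c,U^c}-HA_{R,U^c},\qquad d=\tilde b_{R^c}-H\tilde b_R .$$

Define $\bar H$ and $\bar D$ from $\bar A$ in the same way, and put $E=(D-\bar D)/\sigma$. When $U=\emptyset$, this means $D=A$ and $d=\tilde b$.

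*Step 2.* Let $E_t$ be the $t$th row of $E$. For $u\in\mathbb Z^{R^c}$ and matrices $W_t\in\mathbb Z^{U^c\times R^c}$, $t\in R^c$, define the linear form

$$f(u,W)=u^\top d-\sigma\sum_{t\in R^c}E_tW_td .\tag{3.2}$$

Compute $\mathcal L\big(f/(\sigma^2\|d\|_1),\,\Lambda^8\big)$.

*Step 3.* Choose an element $(u,W)$ and an index $t$ with $u_t\ne0$. Add to $U$ the index of an entry of $W_td$ of largest absolute value, and return to Step 1.

An algorithm reports failure if one of its steps cannot be carried out. All three run in polynomial time, since each uses rational linear algebra and at most $m$ calls of Lemma 2.4.

## 4. Recovery analysis.

We begin with random coefficients.

**Theorem 4.1.** *Let $A$ be any integer matrix and $S$ any set of at most $k$ indices. Let $\phi>0$ and*

$$0<\varepsilon\le\delta\,\phi^{-1}(3mT_k')^{-(k+2)} .$$

*Let $x^*$ be supported on $S$, with independent entries that satisfy*

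$$\Pr(|x_i^*-\xi|\le\theta)\le\phi\theta\qquad\text{for all }i\in S,\ \xi\in\mathbb R,\ \theta\ge\varepsilon,\tag{4.1}$$

*and put $b=Ax^*$. With probability at least $1-\delta$, for every $\tilde b$ with $\|\tilde b-b\|\le\varepsilon$, Algorithm 3.1 returns an optimal weight and the support of a sparsest solution of $Ax=b$. It suffices to take*

$$\log(1/\varepsilon)=O\big(k^2(L+\log(k+1))+k\log m\big)+\log(\phi/\delta).$$

*Proof.* Let $V$ be the span of $A_S$, and fix an integer vector $y\notin V^\perp$. Then $a_i^\top y$ is a nonzero integer for some $i\in S$. Conditioning on the other entries of $x^*$ and using (4.1), we obtain

$$\Pr(|y^\top b|\le2T_k'\varepsilon)\le2\phi T_k'\varepsilon .$$

Definition 2.2 involves at most $(3mT_k')^{k+1}$ vectors $y$. So $b$ is $\varepsilon$-generic in $V$ with probability at least $1-\delta$. Assume that it is.

We show by induction that $R$ stays free, and that $t$ is added to $R$ exactly when $R\cup\{t\}$ is free. If $R\cup\{t\}$ is not free, the vector $y$ of Lemma 2.1 satisfies $|y^\top\tilde b|\le T_k\varepsilon$. Hence the set computed in Step 1 is nonempty.

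Conversely, let $y$ belong to that set. Since $|R|\le k$, Lemma 2.4 gives $\|y\|\le T_k'$ and $|y^\top\tilde b|\le T_k'\varepsilon$. Therefore $|y^\top b|\le2T_k'\varepsilon$, and $y\perp V$ by genericity. So $R\cup\{t\}$ is not free, and $y_t\ne0$ because $R$ is free.

At the end $R$ is a maximal free set, and $Y$ consists of $m-\dim V$ vectors of $V^\perp$. Each has exactly one nonzero entry outside $R$, and these positions are distinct. Thus $Y$ is a basis of $V^\perp$, and Theorem 2.3 applies. □

*Remark 4.1.* Condition (4.1) holds with $\phi=1/\sigma$ when $x_i^*=\bar x_i+\sigma g_i$, where $\bar x$ is arbitrary and the $g_i$ are standard Gaussian. The running time is polynomial in $\log(1/\sigma)$, so an exponentially small perturbation suffices. Since (4.1) is required only for $\theta\ge\varepsilon$, the perturbation may also be drawn from a sufficiently fine finite grid.

We turn to arbitrary signals. The following lemma says that a perturbed block is injective on any fixed subspace of small enough dimension.

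**Lemma 4.2.** *Let $A_2=\bar A_2+\sigma G$ be an $r\times n$ matrix, where $\bar A_2$ is fixed and the entries of $G$ are independent with law $\mathcal U_B$. Let $X\subseteq\mathbb R^n$ be a fixed subspace of dimension at most $r$. With probability at least $1-2r2^{-B}$,*

$$\|A_2h\|\ge\sigma2^{-B}n^{-1}\|h\|\qquad\text{for all }h\in X.\tag{4.2}$$

*Proof.* Let $s=\dim X\ge1$, and let the columns of $Q$ be an orthonormal basis of $X$. Let $K$ consist of the first $s$ rows of $A_2Q$. For a row $K_t$, choose a unit vector $\nu$ that is orthogonal to the other rows and depends only on them. The vector $Q\nu$ has an entry of absolute value at least $n^{-1/2}$. By (3.1), the event $|K_t\nu|\le\sigma2^{-B}n^{-1/2}$ has probability at most $2\cdot2^{-B}$.

If none of these $s$ events occurs, every row of $K$ is at distance more than $\sigma2^{-B}n^{-1/2}$ from the span of the others. Then $K$ is invertible, and each column of $K^{-1}$ has norm at most $2^B\sqrt n/\sigma$. Hence $\|K^{-1}\|\le2^Bn/\sigma$. □

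Call $\Psi\in\mathbb Z^{n\times k}$ *admissible* if its entries are at most $2^L$ in absolute value and $A_1\Psi$ has rank $k$. Sparse vectors correspond to matrices $\Psi$ whose columns are coordinate vectors.

**Theorem 4.3.** *Let $A_1\in\mathbb Z^{p\times n}$ and $\bar A_2\in\mathbb Z^{r\times n}$, where $p,r\ge1$ and $p+r=m$. Put $N=np+1$ and $T'=2^{N+2}M\Lambda^2$, and let $B$ be an integer with*

$$B\ge N\log(3T')+n\log\Lambda+\log(2r/\delta).$$

*Let $A_2=\bar A_2+\sigma G$, where $\sigma\in(0,1]$ is rational and the entries of $G$ are independent with law $\mathcal U_B$. Say that $x^*$ is recovered if, for all $\eta>0$ and all $\tilde b$ with $\|\tilde b-Ax^*\|\le\eta$, the output of Algorithm 3.2 satisfies*

$$\|\hat x-x^*\|\le4^B\eta/\sigma.\tag{4.3}$$

*(i) Any fixed $x^*$ in the range of an admissible matrix is recovered with probability at least $1-\delta$.*

*(ii) If $r\ge k$, then with probability at least $1-\delta$ all such vectors are recovered simultaneously.*

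*Proof.* Apply Lemma 4.2 to the subspaces $(qI-ZA_1)X_0$, for all integer pairs with $\|(q,Z)\|\le T'$. In case (i), $X_0$ is the span of $x^*$. In case (ii), $X_0$ runs over the ranges of the admissible matrices, of which there are at most $M^{nk}\le\Lambda^n$. By the choice of $B$, with probability at least $1-\delta$ inequality (4.2) holds on all these subspaces. Assume that it does.

For any pair $(q,Z)$ put $h=qx^*-ZA_1x^*$. The definition of $C$ gives

$$\|\eta\,C(q,Z)-A_2h\|\le2M\eta\,\|(q,Z)\|.\tag{4.4}$$

Let $x^*$ lie in the range of an admissible $\Psi$, and let $K$ be a nonsingular $k\times k$ submatrix of $A_1\Psi$. Take $q=\det K$. Let $Z$ equal $\Psi\operatorname{adj}K$ in the columns indexed by the rows of $K$, and zero elsewhere. Then $h=0$. Since $\|K\|\le M^2$, we also have $\|(q,Z)\|\le2\Lambda^2$. By (4.4), $\|C(q,Z)\|\le4M\Lambda^2$. This pair lies in the span of the set computed in Step 1, so that set has an element with $q\ne0$.

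Now let $(q,Z)$ be the element chosen in Step 2. By Lemma 2.4 and (4.4), we have $\|(q,Z)\|\le T'$ and $\|A_2h\|\le3MT'\eta$. Using (4.2) and $|q|\ge1$, we obtain

$$\|\hat x-x^*\|\le\|h\|+T'\eta\le4MnT'2^B\eta/\sigma\le4^B\eta/\sigma.\qquad\square$$

*Remark 4.2.* Let $p=k$, and suppose that all $k\times k$ minors of $A_1$ are nonzero. Then every $k$-sparse vector lies in the range of an admissible matrix, and the theorem uses $k+1$ equations in case (i) and $2k$ in case (ii). If the nonzero entries of $x^*$ exceed twice the bound (4.3) in absolute value, thresholding $\hat x$ at that bound gives the exact support. The algorithm is never given $\Psi$, so it also recovers vectors that are sparse in an unknown integer dictionary.

It remains to analyze Algorithm 3.3. Put

$$N=2m^2n,\qquad T'=2^N\Lambda^8,$$

and choose an integer $B$ and a number $\sigma$ with

$$B\ge(N+3)\log(3T')+\log(2/\delta),\qquad\sigma=2^{-B}.\tag{4.5}$$

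The form (3.2) has at most $N$ unknowns, and the smallest permitted $B$ is polynomial in $n$, $L$, and $\log(1/\delta)$. Let $A=\bar A+\sigma G$, where $\bar A$ is an integer matrix and $|G_{tj}|\le1$. Let $x^*\in\mathbb R^n$ have support $S$, and assume that

$$1\le|S|=k<m,\qquad\operatorname{rank}\bar A_S=k,\qquad\|\tilde b-Ax^*\|\le\sigma^3\min_{i\in S}|x_i^*|.\tag{4.6}$$

The next lemma collects the deterministic facts about one iteration.

**Lemma 4.4.** *Assume (4.5) and (4.6). Let $U$ be a proper subset of $S$ and put $z=x^*_{U^c}$. The quantities of Step 1 have the following properties.*

*(i) There are an integer $q\ne0$, an integer vector $y\neq0$, and an integer matrix $Z$ such that*

$$y^\top\bar Dz=0,\qquad Z\bar Dz=qz,\qquad |q|,\ \|y\|,\ \|Z\|_F\le\Lambda .$$

*(ii) We have $\|E\|_F\le\Lambda^2$, and $E-G_{R^c,U^c}$ does not depend on the entries of $G_{R^c,U^c}$.*

*(iii) We have $\|d-\bar Dz\|\le2\sigma\Lambda^2\|z\|$ and $\|z\|/(2\Lambda)\le\|d\|_1\le\Lambda^2\|z\|$.*

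*(iv) For every $(u,W)$, the vectors $h_t=u_tz-W_t\bar Dz$ satisfy*

$$\Big|f(u,W)-u^\top\bar Dz-\sigma\sum_tE_th_t\Big|\le3\sigma^2\Lambda^4\|(u,W)\|\,\|z\|.\tag{4.7}$$

*Proof.* (i) Extend $R$ to a set $P$ of $k$ rows such that $K=\bar A_{P,S}$ is nonsingular, and put $q=\det K$. The Schur complement of $\bar A_{R,U}$ in $K$ is $\bar D_{P\setminus R,S\setminus U}$, and its inverse is a submatrix of $K^{-1}$. Let $Z$ be $q$ times this inverse, padded with zeros. Then $Z$ is an integer matrix, $Z\bar Dz=qz$, and $\|Z\|_F\le\sqrt k\,M^{k-1}\le\Lambda$. Also $|q|\le M^k\le\Lambda$.

Choose a row $t\notin P$. Define $v\in\mathbb Z^m$ by $v_t=q$ and $v_P^\top=-\bar A_{t,S}\operatorname{adj}K$, with zeros elsewhere. Then $v^\top\bar A_S=0$ and $\|v\|\le\sqrt2M^k\le\Lambda$. Put $y=v_{R^c}$, which is nonzero. From $v^\top\bar A_U=0$ we get $v_R^\top=-y^\top\bar H$. Hence $y^\top\bar D=v^\top\bar A_{U^c}$, and this vanishes on $S\setminus U$.

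(ii) If $U=\emptyset$, then $E=G$ and the claim is clear. Otherwise $1\le|U|\le m-2$. Since $|\det\bar A_{R,U}|\ge1$, we have $\|\bar A_{R,U}^{-1}\|\le M^{|U|-1}\le\Lambda/M^3$. As $\|G\|\le n$, (4.5) implies that $A_{R,U}$ is invertible with $\|A_{R,U}^{-1}\|\le2\Lambda/M^3$. So $\|H\|$ and $\|\bar H\|$ are at most $2\Lambda/M^2$. Moreover,

$$H-\bar H=\sigma\big(G_{R^c,U}-\bar HG_{R,U}\big)A_{R,U}^{-1},$$

which has norm at most $3\sigma\Lambda^2/M^4$. Finally,

$$E=G_{R^c,U^c}-HG_{R,U^c}-\sigma^{-1}(H-\bar H)\bar A_{R,U^c}.$$

The last two terms involve only entries of $G$ in the rows $R$ or the columns $U$. The bounds above give $\|E\|\le5\Lambda^2/M^3$, and therefore $\|E\|_F\le\Lambda^2$.

(iii) The elimination removes the columns in $U$ exactly. By (4.6),

$$d=\bar Dz+\sigma Ez+e,\qquad\|e\|\le(1+\|H\|)\sigma^3\|z\|\le\sigma^2\|z\| .$$

This gives the first bound. The second follows from the first, because $\|\bar D\|\le\Lambda$ and, by (i), $\|\bar Dz\|\ge\|z\|/\Lambda$.

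(iv) The expression inside the absolute value in (4.7) equals

$$u^\top e-\sigma\sum_tE_tW_t(d-\bar Dz).$$

The bound follows from (ii), (iii), and the Cauchy–Schwarz inequality. □

**Theorem 4.5.** *Let $\bar A$ be an integer matrix, and let $x^*\in\mathbb R^n$ be any fixed vector whose support $S$ satisfies $1\le|S|=k<m$ and $\operatorname{rank}\bar A_S=k$. Let $B$ and $\sigma$ satisfy (4.5), and let $A=\bar A+\sigma G$, where the entries of $G$ are independent with law $\mathcal U_B$. With probability at least $1-\delta$, the following hold.*

*(i) The vector $x^*$ is the unique sparsest solution of $Ax=Ax^*$.*

*(ii) For every $\tilde b$ with $\|\tilde b-Ax^*\|\le\sigma^3\min_{i\in S}|x^*_i|$, Algorithm 3.3 returns $S$ and an optimal weight.*

*Proof.* Fix a proper subset $U$ of $S$ and an integer tuple $(u,W)$ of norm at most $T'$. The set $R$, the vector $z$, the matrix $\bar D$, and the vectors $h_t$ of Lemma 4.4 do not depend on $G$. Suppose that the $j$th entry of some $h_t$ has absolute value at least $\|z\|/(8n)$, and consider the event

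$$\Big|u^\top\bar Dz+\sigma\sum_sE_sh_s\Big|\le4\sigma^2\Lambda^4T'\|z\|.\tag{4.8}$$

Condition on all entries of $G$ except $G_{tj}$. By Lemma 4.4(ii), the event (4.8) confines $G_{tj}$ to an interval of radius $32n\Lambda^4T'\sigma$. By (3.1), its probability is at most $64n\Lambda^4T'\sigma\le(T')^2\sigma$.

There are at most $2^k(3T')^N$ choices of $U$ and $(u,W)$. So with probability at least $1-\delta/2$, for all of them,

$$\text{(4.8) implies }\ \|h_t\|_\infty<\|z\|/(8n)\ \text{ for every }t.\tag{4.9}$$

Assume (4.9). We show that whenever $U$ is a proper subset of $S$, the next iteration adds an index of $S\setminus U$.

Take $q,y,Z$ from Lemma 4.4(i), and put $u=qy$ and $W_t=y_tZ$. Then $u\neq0$, $u^\top\bar Dz=0$, all $h_t$ vanish, and $\|(u,W)\|\le2\Lambda^2$. By (4.7) and Lemma 4.4(iii),

$$\frac{|f(u,W)|}{\sigma^2\|d\|_1}\le12\Lambda^7\le\Lambda^8 .$$

This tuple lies in the span of the set computed in Step 2. That set therefore has an element with $u\ne0$, and Step 3 can be carried out.

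Now let $(u,W)$ and $t$ be the choices made in Step 3. Lemma 2.4 gives $\|(u,W)\|\le T'$ and

$$|f(u,W)|\le T'\sigma^2\|d\|_1\le T'\sigma^2\Lambda^2\|z\| .$$

Together with (4.7), this yields (4.8). Using (4.9), Lemma 4.4(iii), and $|u_t|\ge1$, we obtain

$$\|W_td/u_t-z\|_\infty\le\|h_t\|_\infty+2T'\sigma\Lambda^2\|z\|\le\|z\|/(4n).$$

Since $\|z\|_\infty\ge\|z\|/\sqrt n$, every largest entry of $W_td$ lies in the support of $z$, which is $S\setminus U$. By induction the algorithm returns $S$.

It remains to prove uniqueness. Let $J\ne S$ have at most $k$ elements, and choose $i\in S\setminus J$. Since $m>k$, there is a nonzero vector $\nu$ that is orthogonal to the columns of $A_J$ and depends only on them. Choose $t$ with $\nu_t\ne0$. Given all other entries of $G$, the equation $\nu^\top Ax^*=0$ holds for at most one value of $G_{ti}$. So $Ax^*$ lies in the span of $A_J$ with probability at most $\sigma$. The union over $J$ has probability at most $2^n\sigma\le\delta/2$.

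Finally, $A_S$ has full column rank, because the smallest singular value of $\bar A_S$ is at least $M^{1-k}>n\sigma$. This proves (i). It also shows that $x^*$ is the only solution of (1.2) for the returned weight. □

*Remark 4.3.* In Theorems 4.3 and 4.5 the distribution of the matrix does not depend on the signal. The entries of $x^*$ may be irrational, may satisfy any rational relations, and may have any dynamic range. Only the accuracy to which $b$ is read has to grow with that range. This distinguishes the results from [23, 11], where the possible values of the entries form a known discrete set.

## 5. Consequences and a hardness result.

We first specialize the theorems to some standard classes of matrices.

**Corollary 5.1.**

*(i) In Theorem 4.1, suppose that every $k+1$ columns of $A$ are independent. Then Algorithm 3.1 returns $I=S$ with probability at least $1-\delta$. In particular, $m=k+1$ equations suffice.*

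*(ii) In Theorem 4.1, let $A$ have independent uniform $\pm1$ entries, independent of $x^*$, and let $m\ge k+\log(n/\delta)$. Then Algorithm 3.1 returns $I=S$ with probability at least $1-2\delta$.*

*(iii) Let $m=k+1$, and let $\bar A$ have i.i.d. integer entries in $[-2^L,2^L]$ that take no value with probability above $\delta/k$. Then the matrix $A$ of Theorem 4.5, with $G$ independent of $\bar A$, has i.i.d. entries. For every fixed $x^*\in\mathbb R^n$ with $k$ nonzero entries, both conclusions of that theorem hold with probability at least $1-2\delta$.*

*Proof.* In case (i), the columns of $A_S$ are independent and their span contains no other column. So $S$ is the only set of columns that forms a basis of this span.

For (ii), a subspace of dimension at most $k$ contains at most $2^k$ sign vectors, since its elements are determined by $k$ suitable coordinates. Expose the columns in $S$ first and then the others. Each column lies in the span of the previously exposed columns of $S$ with probability at most $2^{k-m}$. So the argument for (i) applies except with probability $n2^{k-m}\le\delta$.

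For (iii), a column of $\bar A$ lies in a given proper subspace with probability at most $\delta/k$. Hence $\operatorname{rank}\bar A_S=k$ with probability at least $1-\delta$. □

When $k=\rho n$, part (ii) shows that every sampling ratio $m/n$ above $\rho$ is asymptotically sufficient. In part (iii), the entries of $\bar A$ may be scaled, truncated, and rounded Gaussian variables.

The argument of Theorem 4.1 also applies to Fourier matrices. Unlike Prony's method, it allows an arbitrary set of frequencies.

**Theorem 5.2.** *Let $n$ be prime, let $\omega=e^{2\pi i/n}$, and let $A$ consist of any $k+1$ rows of the matrix $(\omega^{tj})$. Put $N=(k+1)n$ and $T'=N2^N(k+1)!$, and let $0<\varepsilon\le\delta\phi^{-1}(3T')^{-(N+n+1)}$. Let $x^*\in\mathbb C^n$ be supported on any set $S$ of $k$ indices, with independent entries that satisfy (4.1) for all $\xi\in\mathbb C$. With probability at least $1-\delta$, the set $S$ can be computed in polynomial time from any approximation of $b=Ax^*$ with error at most $\varepsilon/2$.*

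*Proof.* Associate with $z\in\mathbb Z^N$ the dual vector with entries $y_t=\sum_{r=0}^{n-1}z_{tr}\omega^r$. From the data we can compute a rational $2\times N$ matrix $C$ such that, for all $z$,

$$\big|(Cz)_1+i(Cz)_2-y^\top b/\varepsilon\big|\le\|z\|_1 .$$

By Chebotarëv's theorem [22], every square submatrix of $A$ is nonsingular. The signed maximal minors of $A_S$ therefore form a nonzero vector $y$ with $y^\top A_S=0$. It is represented by some $z$ with $\|z\|_1\le(k+1)!$. Hence $\mathcal L(C,(k+1)!)$ has an element that represents a nonzero $y$. Every element of this set satisfies $\|z\|_1\le T'$ and $|y^\top b|\le2T'\varepsilon$.

Fix $z$ with $\|z\|_1\le T'$ and $y^\top a_j\ne0$ for some $j\in S$. The number $y^\top a_j$ is a nonzero algebraic integer of degree less than $n$, and its conjugates have absolute value at most $T'$. So $|y^\top a_j|\ge(T')^{-n}$. By (4.1), the event $|y^\top b|\le2T'\varepsilon$ has probability at most $2\phi(T')^{n+1}\varepsilon$.

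A union bound over at most $(3T')^N$ vectors shows that, with probability at least $1-\delta$, every computed $y$ annihilates $A_S$. A nonzero $y$ annihilates at most $k$ columns, so $S=\{j:y^\top a_j=0\}$. These equalities, and the condition $y\ne0$, are tested exactly in $\mathbb Z[\omega]$. □

Theorem 4.1 uses polynomially many random bits in each coefficient. The last result shows that $\frac14\log n$ random bits per coefficient are not enough in general.

**Proposition 5.3.** *Consider systems with $n=Q^4$ columns, and let the nonzero entries of $x^*$ be independent and uniform on $\{2^1,\dots,2^Q\}$. Suppose that a randomized polynomial-time algorithm, given any integer matrix $A$ and $b=Ax^*$ for any support $S$, finds a solution with at most $|S|$ nonzero entries with probability at least $2/3$. Then NP $=$ RP.*

*Proof.* We reduce from exact cover by 3-sets [12], with $3k$ points and $\nu$ triples. Put $Q=1000\nu k^3$ and $K=10kQ$. The rows of $A$ are indexed by the points. For each triple and each $\tau\in\{1,\dots,K\}^3$, include the column with entries $2^{\tau_1},2^{\tau_2},2^{\tau_3}$ on that triple and zeros elsewhere. There are $\nu K^3=Q^4$ columns, and $A$ has polynomial size.

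Run the algorithm on $b=(2^{\beta_1},\dots,2^{\beta_{3k}})^\top$, where $\beta$ is uniform on $\{1,\dots,K\}^{3k}$. Since $b$ has no zero entry, any solution with at most $k$ nonzero entries yields an exact cover.

Conversely, suppose that an exact cover exists. Form $S$ by choosing an independent uniform $\tau$ for each of its triples, and then draw $x^*$ on $S$. Given $x^*$'s nonzero values, the exponents in $Ax^*$ are independent and uniform on $\{1,\dots,K\}$ shifted by at most $Q$. So the laws of $Ax^*$ and $b$ differ by at most $3kQ/K=0.3$ in total variation. The algorithm therefore produces an exact cover with probability more than $1/3$. □

## 6. Conclusions.

For an integer matrix and a generic right-hand side, the optimal weight of Zhao and Kočvara is determined by the short integer vectors that annihilate $b$. Lattice reduction finds these vectors, so $\ell_0$-minimization is solved exactly in polynomial time for every integer matrix and every support once the nonzero coefficients are randomly perturbed. A random perturbation of the matrix can replace that of the signal, under the rank conditions of section 4. This gives polynomial-time recovery of real $k$-sparse vectors from $k+1$ equations for a fixed signal, and from $2k$ equations for all signals at once.

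All of these algorithms need polynomially many correct digits of $b$. It remains open whether comparable results hold under inverse-polynomial noise, or for Gaussian matrices whose entries are not rounded.
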